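# Tight Bounds for Recovering the Largest Elements in Compressive Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many non-adaptive, noise-free linear measurements are needed to recover the $s$ largest elements of an arbitrary fixed vector in $\mathbb R^d$ with probability $2/3$. The permitted error is $\alpha$ times the $\ell_2$-norm of the remaining elements plus $\beta$ times the $\ell_2$-norm of the next $s$ elements. Zhang, Yang, Jin and Zhou obtained a guarantee of this form and asked for a lower bound. We determine the answer up to constant factors whenever $s\le d/2$ and $\alpha+\beta\ge1+\epsilon$ for a fixed $\epsilon>0$. In the main range $\alpha^2+\beta^2s/d\le1$, it is
$$\min\left\{\frac{s\log(ed/s)}{\alpha^2},\ \frac{d\log(ed/s)}{\beta^2},\ \frac d\beta\right\}.$$
Gaussian matrices attain the first two terms but not the third, and they can lose a factor of order $\sqrt{\log(ed/s)}$ with any decoder. The same technique shows that linear sketches approximating the $\ell_\infty$-norm within a factor $1\le\beta\le\sqrt d$ have optimal dimension $\Theta(\min\{d/\beta,\,(d/\beta^2)\log(ed/\beta^2)\})$.

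## 1 Introduction

Compressive sensing seeks to reconstruct a vector $x\in\mathbb R^d$ from measurements $y=Ax$, where $A$ has $m<d$ rows (Candès and Tao, 2006; Donoho, 2006). Often only the leading part of $x$ is of interest. Let $x^s$ retain the $s$ elements of largest magnitude, with ties broken by index, and write
$$r=x-x^s,\qquad \|v\|_{(s)}=\|v^s\|_2,\qquad L=\log(ed/s).$$
Zhang et al. (2015) analyzed a homotopy algorithm for sub-Gaussian matrices. In the noise-free case, its guarantee has the form
$$\|\hat x-x^s\|_2\le\alpha\|r\|_2+\beta\|r\|_{(s)},\tag{1}$$
with $\alpha=O(\sqrt{s\log d/m})$ and $\beta=O(1)$. This is much stronger than an $O(\|r\|_2)$ bound when the tail $r$ is spread out. They left the lower bound for recovering $x^s$ as an open problem.

The usual route to such a lower bound is to hide a few spikes in a Gaussian tail. It does not settle this problem. The $s$ largest elements of a Gaussian vector exceed a typical element by a factor of about $\sqrt L$, so the second term of (1) gives the decoder too much room. A tight bound requires a flat tail, and the rotation invariance used in the standard proofs is then lost.

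We develop a lower bound for flat tails and obtain three results.

(i) We determine the number of measurements required for (1), over all matrices and decoders, when $s\le d/2$ and $\alpha+\beta\ge1+\epsilon$. For constant $\beta\ge2$, the rate $\alpha\asymp\sqrt{sL/m}$ is optimal from $m\asymp sL$ until $m$ is a small constant fraction of $d$. With $O(sL+d/\beta)$ measurements, the first term of (1) can be removed entirely.

(ii) In the same range, we determine the number of *Gaussian* measurements required. It can be larger by a factor of order $\sqrt L$.

(iii) We determine the dimension of linear sketches for the $\ell_\infty$-norm, up to universal constants, at every approximation factor between $1$ and $\sqrt d$.

We also show that the restriction on $\alpha+\beta$ is essentially necessary: if $\alpha+\beta<\sqrt{s/(s+2)}$, then $\Omega(d)$ measurements are needed.

The main lower bound hides a spike in three steps. We first replace it by a spread-out vector with the same measurements. We then absorb this vector into uniform noise by tilting the density of the noise, which leaves a random remainder with independent centered coordinates. Only a small part of the remainder lies in the row space of $A$, and a weak Gaussian perturbation is enough to conceal it.

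## 2 Related Work

The closest lower bounds concern recovery of the whole vector. For the guarantee $\|\hat x-x\|_2\le C\|r\|_2$, Do Ba et al. (2010) prove that $\Omega(s\log(d/s)/\log(1+C))$ measurements are needed. For $C=1+\eta$ with $\eta$ not too small, Price and Woodruff (2011) prove the tight bound $\Omega(s\log(d/s)/\eta)$. They use a Gaussian tail and Fano's inequality, as do Candès and Davenport (2013) in a related model.

A Gaussian tail has $\|r\|_{(s)}\asymp\sqrt{sL/d}\,\|r\|_2$. Applied to (1) in the main range, these arguments therefore give at best the order
$$\min\{sL/\alpha^2,\ d/\beta^2\}.$$
The dependence on $\alpha$ in our result should thus be credited to this line of work. Our improvement is in the second term, by the factor $\min\{\beta,L\}$, and we show that no further improvement is possible.

Approximating $\|x\|_\infty$ within a factor $\beta$ is a basic problem in streaming, where $\Omega(d/\beta^2)$ bits are needed (Saks and Sun, 2002; Bar-Yossef et al., 2004). For real-valued linear sketches, Andoni et al. (2013) prove the tight bound $\Omega(d^{1-2/p}\log d)$ for constant-factor approximation of $\|x\|_p$ with fixed $p>2$. Their instance is again a spike in Gaussian noise. For the $\ell_\infty$-norm, the Gaussian maximum cancels the logarithm and leaves $d/\beta^2$, which is the best earlier dimension bound we know of. Our second moment calculation follows their outline, with a different likelihood ratio.

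Li et al. (2022) treat large approximation factors for fixed $p$. Kacham et al. (2023) estimate $\|x\|_\infty$ to additive error $\eta\|x\|_2$ with $O(\eta^{-2}\log(1/\eta))$ words, which parallels one of our upper bounds at $\eta=\beta/\sqrt d$. Their lower bound concerns the additive problem, which is the harder of the two.

Several of our tools are borrowed. The weights in Lemma 1 are a regularized form of the $\ell_1$ Lewis weights (Lewis, 1978; Cohen and Peng, 2015). Log-determinant descriptions of such weights appear in Lee and Sidford (2019). The hashing step of our algorithm is a Count-Sketch (Charikar et al., 2002) with three tables, and its Gaussian step is the gradient step analyzed by Zhang et al. (2015).

## 3 Tight Bounds for Recovering the Largest Elements

We describe the model and an algorithm, and then state the matching bounds. Throughout, $1\le s\le d/2$, logarithms are natural, and $c,C$ denote positive universal constants that may change from line to line. The function $\|\cdot\|_{(s)}$ is a norm, and
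$$\|v\|_{(s)}\le\|v\|_2\le\sqrt{d/s}\,\|v\|_{(s)}.\tag{2}$$

### 3.1 The Algorithm

A *scheme* with $m$ measurements is a random pair $(A,\Delta)$, drawn independently of $x$, where $A\in\mathbb R^{m\times d}$ and $\Delta:\mathbb R^m\to\mathbb R^d$ is measurable. It is *$(\alpha,\beta)$-accurate* if, for every fixed $x$, the output $\hat x=\Delta(Ax)$ satisfies (1) with probability at least $2/3$. Let $M(\alpha,\beta)$ be the least $m$ for which such a scheme exists. Let $M_G(\alpha,\beta)$ be the least $m$ when $A$ must have independent $N(0,1)$ entries.

The following procedure is optimal in the number of measurements. We make no claim about its running time.

**Algorithm 1**

1. *Coarse estimate.* Measure $G_1x$, where $G_1\in\mathbb R^{m_1\times d}$ is standard Gaussian. Let $x'$ minimize $\|G_1x'-G_1x\|_2$ over $s$-sparse vectors. Put $u=x-x'$. By linearity, every measurement of $x$ also gives the same measurement of $u$.
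2. *Refinement.* Use one of three options, chosen in advance, with independent randomness.
   - (a) Set $\tilde x=x'$.
   - (b) Set $\tilde x=x'+G_2^\top G_2u/m_2$, where $G_2\in\mathbb R^{m_2\times d}$ is standard Gaussian.
   - (c) Build three independent tables. Each table partitions $[d]$ uniformly at random into $b\le d$ buckets of sizes $\lfloor d/b\rfloor$ or $\lceil d/b\rceil$. It draws independent random signs $\omega_j$ and records $\sum_j\omega_ju_j$ over each bucket. Its estimate of $u_i$ is $\omega_i$ times the sum in the bucket of $i$. Set $\tilde x_i$ to $x_i'$ plus the median of the three estimates.
3. *Post-processing.* Return $\Pi(\tilde x)$, with $\Pi$ as in Theorem 4.

### 3.2 Main Results

**Theorem 1.** *Let $0<\epsilon\le1$, and let $\alpha,\beta\ge0$ satisfy $\alpha+\beta\ge1+\epsilon$. With the convention $d/0=\infty$, define*
$$\rho=\alpha^2+\frac{\beta^2s}{d},\qquad F_1=s+\frac{sL}{\log(1+\rho)},\qquad F_2=sL+\frac d\beta.$$
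*Then*
$$c\min\{F_1,F_2\}\le M(\alpha,\beta)\le C_\epsilon\min\{F_1,F_2\},$$
*where $C_\epsilon$ depends only on $\epsilon$.*

**Remark** If $\rho\le1$, then $F_1\asymp sL/\rho$ and $d/\beta\ge\sqrt{ds}\ge sL/2$. In that case,
$$\min\{F_1,F_2\}\asymp\min\left\{\frac{sL}{\rho},\frac d\beta\right\}\asymp\min\left\{\frac{sL}{\alpha^2},\frac{dL}{\beta^2},\frac d\beta\right\}.\tag{3}$$
In particular, for fixed $\beta\ge2$ there is $c_\beta>0$ such that the best $\alpha$ is of order $\sqrt{sL/m}$ whenever $CsL\le m\le c_\beta d$.

The next theorem shows that the term $d/\beta$ depends on the choice of matrix.

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$c\min\{F_1,d\}\le M_G(\alpha,\beta)\le C_\epsilon\min\{F_1,d\}.$$

For example, $\alpha=0$ and $\beta=2\sqrt L$ give $M\asymp d/\sqrt L$, whereas $M_G\asymp d$.

Our hard instance also prevents a decoder from detecting whether a spike is present. Let $N(d,\beta)$ be the least $m$ for which there is a random pair $(A,\Phi)$, with $A\in\mathbb R^{m\times d}$, such that every fixed $x$ satisfies
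$$\|x\|_\infty\le\Phi(Ax)\le\beta\|x\|_\infty$$
with probability at least $2/3$.

**Theorem 3.** *For all $d\ge1$ and $1\le\beta\le\sqrt d$, up to universal constant factors,*
$$N(d,\beta)\asymp\min\left\{\frac d\beta,\ \frac d{\beta^2}\log\frac{ed}{\beta^2}\right\}.$$

### 3.3 A Post-processing Step

Near a tie, keeping the $s$ largest elements of $\tilde x$ can cost $\sqrt2\|r\|_{(s)}$, however close $\tilde x$ is to $x$. Averaging over candidate supports reduces this coefficient to one.

**Theorem 4.** *There is a continuous map $\Pi:\mathbb R^d\to\mathbb R^d$ such that, for all $x$ and $\tilde x$,*
$$\|\Pi(\tilde x)-x^s\|_2\le\|r\|_{(s)}+2\|\tilde x-x\|_{(s)}.$$

For large $s$, a coefficient bounded away from one from below requires a linear number of measurements.

**Theorem 5.** *If $\alpha,\beta\ge0$ and $\alpha+\beta<\sqrt{s/(s+2)}$, then $M(\alpha,\beta)\ge(d-s)/6$.*

## 4 Analysis

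We write $e_i$ for the coordinate vectors and $a_i=Ae_i$ for the columns of $A$. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^d$. Jensen's inequality gives $\exp(\mathrm E\|g\|_{(s)}^2/4)\le\binom ds2^{s/2}$, and hence
$$\mathrm E\|g\|_{(s)}^2\le6sL.\tag{4}$$
In a lower bound for unrestricted matrices with $m\le d$, we may assume that $A$ has $m$ orthonormal rows. Enlarging the row space and changing its basis loses no information.

### 4.1 Proof of Theorem 1

The proof rests on three theorems, which are proved in the following subsections. The first analyzes the algorithm.

**Theorem 6.** *For every fixed $x$, each of the following holds with probability at least $0.8$ under the corresponding option of Algorithm 1.*

- *(a) If $m_1\ge8s$, then $\|\tilde x-x\|_{(s)}\le50e^{10sL/m_1}\|r\|_2$.*
- *(b) If $m_1=\lceil10sL\rceil$, then $\|\tilde x-x\|_{(s)}\le C\sqrt{sL/m_2}\,\|r\|_2$.*
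- *(c) If $m_1=\lceil10sL\rceil$, then $\|\tilde x-x\|_{(s)}\le C(d/b)\|r\|_{(s)}$.*

The other two concern the random tail
$$z=\frac1{\sqrt k}\sum_{l=1}^k\xi^{(l)}+\sigma g,\tag{5}$$
where the $\xi^{(l)}$ are uniform on $[-1,1]^d$ and all the vectors are independent. For a fixed matrix $A$ and a spike height $B$, let $Q_0$ be the law of $Az$ and $Q_i$ the law of $A(z+Be_i)$. For recovery with $\beta\ge1$, we choose
$$k=3\left(1+\left\lfloor\frac{\alpha^2d}{\beta^2s}\right\rfloor\right),\qquad\sigma^2=\frac1L,\qquad B=10^5\beta\sqrt k.\tag{6}$$
These choices satisfy $\alpha\sqrt d\le\beta\sqrt{ks}$ and $B^2\le C\rho d/s$.

Theorem 7 says that an accurate scheme makes many spikes visible. Theorem 8 says that a matrix with few rows cannot do so.

**Theorem 7.** *There is a universal $n_0$ with the following property. Let $\beta\ge1$ and $d/s\ge n_0$, and use the parameters (6). Every $(\alpha,\beta)$-accurate scheme with $m\le d$ measurements satisfies:*

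- *(i) $m\log(6+C\rho)\ge sL/2$;*
- *(ii) the expected number of indices $i$ with $\mathrm{KL}(Q_i\|Q_0)\ge L/4$ is at least $d/10$.*

**Theorem 8.** *Let $A\in\mathbb R^{m\times d}$ have rank $m\ge1$, and put $\theta=m/d$. Let $k$ be a positive integer and $\sigma,B>0$, with $180B\theta\le\sqrt k$. Then all but at most $d/20$ indices $i$ satisfy*
$$\mathrm{KL}(Q_i\|Q_0)\le C\left(B^2\theta+\frac{B^2\theta^2}{k\sigma^2}\right).$$

**Upper bound** Let $E$ be the right side of (1). By (2),
$$\|r\|_{(s)}\le\frac{E}{1+\epsilon}\le\left(1-\frac\epsilon2\right)E,\qquad E\ge\sqrt\rho\,\|r\|_2.$$
In view of Theorem 4, it suffices to achieve $\|\tilde x-x\|_{(s)}\le\epsilon E/4$. Put $\kappa=\epsilon\sqrt\rho/4$.

If $\kappa\ge2500$, use option (a) with $m_1=8s+\lceil20sL/\log\kappa\rceil$. The error is at most $50\sqrt\kappa\|r\|_2\le\kappa\|r\|_2$. If $\kappa<2500$, use option (b) with $m_2=\lceil CsL/\kappa^2\rceil$. Both cases take $O_\epsilon(F_1)$ measurements, all of them Gaussian.

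For $\beta>0$, option (c) with $b=\min\{d,\lceil Cd/(\epsilon\beta)\rceil\}$ takes $O_\epsilon(F_2)$ measurements. It is accurate by Theorem 6(c) if $b<d$, and it gives $\tilde x=x$ if $b=d$.

**Reductions for the lower bound** Since $\max\{\alpha,\beta\}\ge1/2$ and $sL\le d$, we have $\min\{F_1,F_2\}\le6d$ and $\rho\ge s/(4d)$. We may therefore assume $m\le d$.

We may also assume $\beta\ge1$. Raising a smaller $\beta$ to $1$ preserves accuracy, multiplies $\rho$ by at most $5$, and leaves $F_2\ge d$. It thus changes $\min\{F_1,F_2\}$ by at most a constant factor.

Every accurate scheme has $m\ge s$. Otherwise, take $x$ to be standard Gaussian on the first $s$ coordinates and zero elsewhere. Its conditional law given the scheme and $Ax$ has no atoms, while (1) demands exact recovery.

If $d/s<n_0$, then $F_1\le Cs$ and we are done. If $d/s\ge n_0$ and $\rho\ge1$, then Theorem 7(i) and $m\ge s$ give $m\ge cF_1$.

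**The case $d/s\ge n_0$ and $\rho<1$** If $180B\theta>\sqrt k$, then $m\ge cd/\beta$ by (6). Otherwise, Theorem 7(ii) and Theorem 8 both apply to some realization of $A$ and some index $i$, so
$$\frac L4\le C\left(B^2\theta+\frac{B^2\theta^2L}{k}\right)\le C\left(\frac{\rho m}s+\beta^2\theta^2L\right).$$
Hence $m\ge csL/\rho$ or $m\ge cd/\beta$. By (3), the proof is complete. ∎

### 4.2 Proof of Theorem 6

**Option (a)** We use Proposition 10.4 of Halko et al. (2011). For a standard Gaussian $(n+p)\times n$ matrix with $n\ge2$ and $p\ge4$, and for $t\ge1$, the smallest singular value satisfies
$$\Pr\left[\sigma_{\min}\le\frac{p+1}{et\sqrt{n+p}}\right]\le t^{-(p+1)}.$$
Take $n=2s$, $p=m_1-2s$ and $t=e^{10sL/m_1}$, and apply a union bound over at most $e^{2sL}$ supports. Except with probability $e^{-3sL}<0.05$, every $2s$-sparse $v$ satisfies
$$\|G_1v\|_2\ge\frac{\sqrt{m_1}}{2et}\|v\|_2.$$
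The optimality of $x'$ and Markov's inequality give, with probability at least $0.95$,
$$\|G_1(x'-x^s)\|_2\le2\|G_1r\|_2\le2\sqrt{20m_1}\,\|r\|_2.$$
Thus, with probability at least $0.9$,
$$\|u\|_2\le(1+4e\sqrt{20}\,t)\|r\|_2\le50t\|r\|_2.$$
This proves (a).

For the other options, condition on a first step with $\|u\|_2\le50e\|r\|_2$. It is enough to bound the conditional expectation of the error, since Markov's inequality then costs a further probability of $0.1$.

**Option (b)** We may assume $u\ne0$. Put $\bar u=u/\|u\|_2$ and $\gamma=G_2\bar u$. Given $\gamma$, the vector $G_2^\top\gamma$ has the law of
$$\|\gamma\|_2^2\,\bar u+\|\gamma\|_2\,(g-\langle g,\bar u\rangle\bar u).$$
By (4),
$$\mathrm E\|\tilde x-x\|_{(s)}\le\frac{\sqrt2+\sqrt{6sL}+1}{\sqrt{m_2}}\|u\|_2\le C\sqrt{\frac{sL}{m_2}}\,\|r\|_2.$$

**Option (c)** An index shares its bucket with at most $\lceil d/b\rceil-1\le(d-1)/b$ others. By symmetry, two given indices collide with probability at most $1/b$.

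Let $\mathcal H$ consist of the support of $x'$ and the positions of the $2s$ largest elements of $x$. Then $|\mathcal H|\le3s$, and $|u_j|\le\|r\|_{(s)}/\sqrt s$ outside $\mathcal H$. Let $Y_{il}$ be the contribution of $\mathcal H\setminus\{i\}$ to the estimate of $u_i$ in table $l$. We have
$$|\tilde x_i-x_i|\le\frac db\,\frac{\|r\|_{(s)}}{\sqrt s}+|\operatorname{med}_lY_{il}|,$$
together with $\Pr[Y_{il}\ne0]\le3s/b$ and $\mathrm EY_{il}^2\le\|u\|_2^2/b$.

At least two of the three values $|Y_{il}|$ are as large as $|\operatorname{med}_lY_{il}|$. Since the tables are independent,
$$\mathrm E(\operatorname{med}_lY_{il})^2\le\sum_{l<l'}\mathrm EY_{il}^2\,\Pr[Y_{il'}\ne0]\le\frac{9s\|u\|_2^2}{b^2}.$$
Summing over $i$ and using (2), we obtain
$$\mathrm E\|\tilde x-x\|_{(s)}\le\frac db\|r\|_{(s)}+\frac{3\sqrt{sd}}b\|u\|_2\le\frac{Cd}b\|r\|_{(s)}.\qquad∎$$

### 4.3 Proof of Theorem 7

Let $n=\lfloor d/s\rfloor$, and divide the first $sn\ge d/2$ coordinates into $s$ blocks of size $n$. Draw an independent uniform index $J_t$ from each block $t$, and set
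$$x_0=B\sum_{t=1}^se_{J_t},\qquad x=x_0+z.$$

The vectors $x$ and $z$ differ in $s$ coordinates. Hence the $(s+j)$-th largest magnitude in $x$ is at most the $j$-th largest in $z$, which gives $\|r\|_2\le\|z\|_2$ and $\|r\|_{(s)}\le\|z\|_{(s)}$. Since $x^s-x_0=z-r$ is $2s$-sparse,
$$\|x^s-x_0\|_2\le\sqrt2\,\|z-r\|_{(s)}\le3\|z\|_{(s)}.$$
Whenever (1) holds, it follows that
$$\|\hat x-x_0\|_2\le\alpha\|z\|_2+4\beta\|z\|_{(s)}.\tag{7}$$
We have $\mathrm E\|z\|_2\le2\sqrt d$ and, by (4), $\mathrm E\|z\|_{(s)}\le\sqrt{ks}+\sqrt{6s}\le4\sqrt{ks}$. The right side of (7) is therefore at most $1800\beta\sqrt{ks}$ with probability at least $0.99$.

Let $\hat J_t$ maximize $\hat x_j$ over block $t$. Each block with $\hat J_t\ne J_t$ contributes at least $B^2/2$ to $\|\hat x-x_0\|_2^2$. By the choice of $B$, at most $s/100$ blocks are wrong with probability at least $2/3-0.01$. Thus
$$\frac1s\sum_{t=1}^s\Pr[\hat J_t=J_t]\ge0.6.\tag{8}$$

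**Part (i)** Fix a realization of the scheme for which (8) holds, with orthonormal rows, and let $y=Ax$. Independence of the $J_t$ and Fano's inequality give, for large enough $n_0$,
$$I(J;y)\ge\sum_tI(J_t;y)\ge s(0.6\log n-\log2)\ge sL/4.$$

The covariance of $x$ is at most $(4/3+B^2/n)I\preceq(4/3+C\rho)I$. The differential entropy of $y$ is therefore at most $\frac m2\log(2\pi e(4/3+C\rho))$.

For the conditional entropy, we use the inequality of Zamir and Feder (1993). If $X$ has i.i.d. coordinates with finite differential entropy $h_0$, and $R$ has $m$ orthonormal rows, then $RX$ has differential entropy at least $mh_0$. Apply it to $R=k^{-1/2}[A,\dots,A]$ and the uniform variables in (5). Adding independent noise does not decrease entropy, so $Az$ has entropy at least $m\log2$. Consequently $I(J;y)\le\frac m2\log(6+C\rho)$, which proves (i).

**Part (ii)** For a fixed realization of the scheme and a block $t$, consider the following randomized rule. Given $y\in\mathbb R^m$, draw the indices $J_{t'}$ for $t'\ne t$, add $B\sum_{t'\ne t}a_{J_{t'}}$ to $y$, decode, and output $\hat J_t$. For $i$ in block $t$, let $p_i$ and $q_i$ be the probabilities that the rule outputs $i$ when $y\sim Q_i$ and $y\sim Q_0$, respectively.

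Now draw the scheme, and draw $i$ uniformly from the $sn$ indices. We have $\mathrm Ep_i\ge0.6$ by (8). We also have $\mathrm Eq_i=1/n$, because the $q_i$ sum to one in each block. Markov's inequality gives
$$\Pr[p_i\ge0.4,\ q_i\le10/n]\ge\frac13-\frac1{10}>\frac15.$$
On this event, data processing yields, for large enough $n_0$,
$$\mathrm{KL}(Q_i\|Q_0)\ge p_i\log\frac1{q_i}-\log2\ge0.4\log\frac n{10}-\log2\ge\frac L4.$$
Since $sn/5\ge d/10$, this proves (ii). ∎

### 4.4 Proof of Theorem 8

Let $P$ be the orthogonal projection onto the row space of $A$. The first lemma replaces most coordinate vectors by spread-out vectors with the same measurements. These vectors also have little mass where $P_{jj}$ is large.

**Lemma 1.** *There are a set $\mathcal G\subseteq[d]$ with $|\mathcal G|\ge0.95d$ and vectors $v_i\in\mathbb R^d$, $i\in\mathcal G$, such that*
$$Av_i=a_i,\qquad\|v_i\|_\infty\le60\theta,\qquad\sum_j(\theta+P_{jj})v_{ij}^2\le(60\theta)^2.$$
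*The matrix $V$ with columns $v_i$ satisfies $\|V\|_{\mathrm{op}}^2\le60$.*

*Proof.* For positive weights $w$, let $W=\operatorname{diag}(w)$ and $\Sigma=AW^{-1}A^\top$. Minimize
$$\log\det\Sigma+\sum_jw_j\quad\text{subject to}\quad w_j\ge\theta+P_{jj}\ \text{ for all }j.$$
A minimizer exists, since $\log\det\Sigma\ge\log\det(AA^\top)-m\log\max_jw_j$ makes the objective coercive.

At the minimizer, put $\tau_j=a_j^\top\Sigma^{-1}a_j$. The $j$-th partial derivative is $1-\tau_j/w_j^2$. Hence $\tau_j\le w_j^2$, with equality unless $w_j=\theta+P_{jj}$. Using $\sum_j\tau_j/w_j=\operatorname{tr}(\Sigma^{-1}\Sigma)=m$, we find
$$\sum_jw_j\le\sum_j\left(\theta+P_{jj}+\frac{\tau_j}{w_j}\right)=3m.$$
Thus $\mathcal G=\{i:w_i\le60\theta\}$ omits at most $d/20$ indices.

Define $v_i=W^{-1}A^\top\Sigma^{-1}a_i$. Then $Av_i=a_i$, and
$$|v_{ij}|\le\frac{\sqrt{\tau_i\tau_j}}{w_j}\le w_i,\qquad\sum_jw_jv_{ij}^2=\tau_i\le w_i^2.$$
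These give the stated bounds on $v_i$.

Finally, $W^{-1/2}A^\top\Sigma^{-1}AW^{-1/2}$ is an orthogonal projection. For every $t\in\mathbb R^{\mathcal G}$, extended by zeros, it follows that
$$\theta\|Vt\|_2^2\le\|W^{1/2}Vt\|_2^2\le\|W^{1/2}t\|_2^2\le60\theta\|t\|_2^2.\qquad∎$$

The second lemma expresses a spike as a change of measure. Let $\mu$ be the joint law of $\xi=(\xi^{(1)},\dots,\xi^{(k)})$ and $g$. Write $\Psi(\xi,g)=Az$, so that $Q_0$ is the image of $\mu$ under $\Psi$.

For $i\in\mathcal G$, put $h_i=Bv_i/\sqrt k$. The assumption $180B\theta\le\sqrt k$ gives $\|h_i\|_\infty\le1/3$. With the Legendre polynomial $p(t)=(3t^2-1)/2$, define
$$\lambda_i(\xi)=\prod_{l,j}\bigl(1+3h_{ij}\xi_j^{(l)}\bigr),\qquad f_i(\xi)=\frac1\sigma PD(\xi)h_i,$$
where $D(\xi)$ is diagonal with entries $k^{-1/2}\sum_lp(\xi_j^{(l)})$.

**Lemma 2.** *The function*
$$\Lambda_i=\lambda_i\exp\left(\langle g,f_i\rangle-\tfrac12\|f_i\|_2^2\right)$$
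*is a probability density with respect to $\mu$, and the image of $\Lambda_i\mu$ under $\Psi$ is $Q_i$. Under both $\mu$ and $\Lambda_i\mu$,*
$$\mathrm E\|f_i\|_2^2=\frac1{5\sigma^2}\sum_jP_{jj}h_{ij}^2\le\frac{720B^2\theta^2}{k\sigma^2}.\tag{9}$$

*Proof.* Let $\zeta$ have density $(1+3ht)/2$ on $[-1,1]$, where $|h|\le1/3$. Applying its distribution function and rescaling shows that
$$\zeta'=\zeta-\tfrac32h(1-\zeta^2)$$
is uniform on $[-1,1]$. Direct calculation gives
$$\zeta+hp(\zeta)=\zeta'+h,\qquad\mathrm E\zeta=h,\qquad\mathrm Ep(\zeta)=0,\qquad\mathrm Ep(\zeta)^2=\tfrac15.\tag{10}$$

The measure $\Lambda_i\mu$ has the following description. The variables $\xi_j^{(l)}$ are independent, with the above density for $h=h_{ij}$. The vector $g'=g-f_i(\xi)$ is standard Gaussian and independent of $\xi$.

Let $\xi'^{(l)}$ be the uniform vectors obtained by the above transformation. By $AP=A$ and the first identity in (10),
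$$\begin{aligned}
\Psi(\xi,g)&=A\left(\frac1{\sqrt k}\sum_l\xi^{(l)}+D(\xi)h_i+\sigma g'\right)\\
&=A\left(\frac1{\sqrt k}\sum_l\xi'^{(l)}+\sigma g'\right)+\sqrt k\,Ah_i.
\end{aligned}$$
The last term is $Ba_i$, so the law of $\Psi$ is $Q_i$.

Under either measure, the diagonal entries of $D(\xi)$ are independent, with mean zero and variance $1/5$. This gives the equality in (9), and Lemma 1 gives the inequality. ∎

We can now finish the proof of Theorem 8. Take expectations under $\Lambda_i\mu$, and use data processing, $\log(1+t)\le t$, and (10). For $i\in\mathcal G$,
$$\mathrm{KL}(Q_i\|Q_0)\le\mathrm E\log\lambda_i+\tfrac12\mathrm E\|f_i\|_2^2\le3k\|h_i\|_2^2+\tfrac12\mathrm E\|f_i\|_2^2.$$
Lemma 1 bounds $k\|h_i\|_2^2=B^2\|v_i\|_2^2$ by $3600B^2\theta$, and (9) bounds the remaining term. ∎

### 4.5 Proof of Theorem 2

The scheme with $O_\epsilon(F_1)$ measurements in Section 4.1 is Gaussian. A square Gaussian matrix is almost surely invertible, so $d$ measurements also suffice.

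For the lower bound, the reductions in Section 4.1 leave the case $\beta\ge1$, $d/s\ge n_0$ and $\rho<1$. We may take $n_0\ge8$ and $m\le d/2$. Use the parameters (6), with $\theta=m/d$. Since $B^2\theta\le C\rho m/s$, it suffices to prove $B^2\theta\ge cL$. We may therefore assume $B^2\theta\le L$.

**Spreading the spike** Let $v_i$ be the minimum-norm solution of $Av=a_i$ whose $i$-th coordinate is zero. The formula for the mean of an inverse Wishart matrix gives
$$\mathrm E\|v_i\|_2^2=\frac m{d-m-2}\le4\theta.$$
By rotation invariance, the direction of $v_i$ is uniform in the other $d-1$ coordinates. Thus, for each $i$, with probability at least $0.95$,
$$\|v_i\|_2^2\le C\theta,\qquad\|Bv_i\|_\infty\le C\sqrt{L\log d/d}.\tag{11}$$

**The cost of a small shift** Let $X$ be the sum of three independent uniform variables on $[-1,1]$, divided by $\sqrt3$. Let $\varphi$ be the density of $Z=X+\sigma g_1$.

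The density of $X$ is continuously differentiable, is positive inside its support, and vanishes quadratically at the endpoints. Its Fisher information is therefore finite. Convolution does not increase Fisher information, so
$$\mathrm E(\log\varphi)'(Z)=0,\qquad-\mathrm E(\log\varphi)''(Z)\le C.$$
Differentiating the convolution shows that $(\log\varphi)'''(y)$ equals $\sigma^{-6}$ times the third central moment of $X$ given $Z=y$. Its absolute value is thus at most $CL^3$. By Taylor's formula,
$$\mathrm{KL}(Z+t\,\|\,Z)=\mathrm E[\log\varphi(Z)-\log\varphi(Z+t)]\le Ct^2(1+L^3|t|).$$

The tail $z$ has the law of $(k/3)^{-1/2}$ times a sum of $k/3$ independent vectors whose coordinates are independent copies of $Z$. Shifting each of these vectors by $Bv_i/\sqrt{k/3}$ shifts $z$ by $Bv_i$. Additivity and data processing give, under (11),
$$\mathrm{KL}(Q_i\|Q_0)\le CB^2\|v_i\|_2^2\left(1+L^3\|Bv_i\|_\infty\right)\le CB^2\theta.$$
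The last step uses the boundedness of $\log^4(ed)/\sqrt d$.

On average, at most $d/20$ indices violate (11). Theorem 7(ii) now gives $CB^2\theta\ge L/4$. ∎

### 4.6 Proof of Theorem 3

**Upper bound** Split $[d]$ into $O(d/\beta)$ groups of size at most $\beta$, and measure two independent randomly signed sums on each group. The largest absolute value is always at most $\beta\|x\|_\infty$. Each of the two sums containing a given largest coordinate has absolute value at least $\|x\|_\infty$ with probability at least $1/2$. The scheme therefore succeeds with probability at least $3/4$.

For the other term, let $q=d/\beta^2$. If $\beta<2$, then $d\le4q$ measurements suffice. Otherwise, form $O(q)$ groups of size at most $\beta^2/4$. By chi-square concentration and a union bound, $O(\log(eq))$ Gaussian measurements per group give, with probability at least $2/3$, an estimate between one and two times the $\ell_2$-norm of every group. The largest estimate lies between $\|x\|_\infty$ and $\beta\|x\|_\infty$.

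**Reduction to testing** Use (5) with $k=1$ and $\sigma^2=1/\log(ed)$, and take $B=11\beta$. Except with probability $2d(ed)^{-8}<10^{-3}$, we have $\|z\|_\infty\le5$, and then $\|z+Be_i\|_\infty\ge6\beta$. Comparing the output of a valid sketch with $5\beta$ shows that some realization of $A$ satisfies
$$\mathrm{TV}\left(Q_0,\ \frac1d\sum_{i=1}^dQ_i\right)\ge0.33.\tag{12}$$
We may assume that $A$ has rank $m$, with $1\le m\le d$.

Put $\theta=m/d$ and $\ell=\log(em)$. We will contradict (12) under the assumption
$$\beta\theta\le\delta,\qquad\beta^2\theta\le\delta\ell,\tag{13}$$
where $\delta\le1/1980$ is a small universal constant. The constants $C$ below do not depend on $\delta$. Since $180B\theta\le1$, we can use Lemmas 1 and 2 and their notation.

**Truncation** For $i\in\mathcal G$, we have $\|h_i\|_2^2\le C\delta\ell$. Let
$$R=72000B^2\theta^2\log(ed).$$
Using $\log(ed)=\ell+\log(1/\theta)$ and $\theta\log(1/\theta)\le1$, we obtain from (13) the two bounds
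$$R\le C\delta\ell,\qquad R\le C\delta\ell\,\theta\log(ed).\tag{14}$$
Replace $f_i$ by $\tilde f_i=f_i\mathbf 1\{\|f_i\|_2^2\le R\}$ in the definition of $\Lambda_i$, and call the resulting probability density $\tilde\Lambda_i$. By (9) and Markov's inequality, $\Lambda_i\mu$ and $\tilde\Lambda_i\mu$ are within $0.01$ in total variation.

**Bounding the overlaps** Write $\operatorname{avg}$ for the average over $(i,i')\in\mathcal G^2$. Any matrix $X$ with columns $X_i$, $i\in\mathcal G$, satisfies
$$\operatorname{avg}\langle X_i,X_{i'}\rangle^2\le\frac{\|X\|_{\mathrm{op}}^2}{|\mathcal G|}\max_i\|X_i\|_2^2.$$
The $h_i$ are the columns of $BV$, and $\|BV\|_{\mathrm{op}}^2/|\mathcal G|\le C\beta^2/d\le C\delta\ell/m$. Hence
$$\operatorname{avg}\langle h_i,h_{i'}\rangle^2\le C\delta^2\ell^2/m.\tag{15}$$

We claim that, for every $\xi$,
$$\operatorname{avg}\langle\tilde f_i,\tilde f_{i'}\rangle^2\le C\delta^2\ell^3/m.\tag{16}$$
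The $\tilde f_i$ are the columns of $\sigma^{-1}PD(\xi)BV$, with some columns set to zero, and $\|D(\xi)\|_{\mathrm{op}}\le1$. The average is therefore at most $C\delta^2\ell^2\log(ed)/m$. If $m\ge\sqrt d$, then $\log(ed)\le2\ell$ and (16) follows. If $m<\sqrt d$, the second inequality in (14) bounds the average by
$$R^2\le\frac{C\delta^2\ell^2\log^2(ed)}d\le\frac{C\delta^2\ell^2}m.$$

**The second moment** Expectations are now under $\mu$. We have
$$\mathrm E\lambda_i\lambda_{i'}=\prod_j(1+3h_{ij}h_{i'j})\le e^{3\langle h_i,h_{i'}\rangle}.$$
Since $0\le\lambda_i\le e^{3\langle h_i,\xi\rangle}$ and $\mathrm Ee^{t\xi_j}\le e^{t^2/6}$, we also have
$$\mathrm E\lambda_i^2\lambda_{i'}^2\le e^{6\|h_i+h_{i'}\|_2^2}\le e^{C\delta\ell}.$$
Integrate out $g$, and apply $e^t\le1+|t|e^{|t|}$ and the Cauchy–Schwarz inequality. This gives
$$\begin{aligned}
\mathrm E\tilde\Lambda_i\tilde\Lambda_{i'}
&=\mathrm E\left[\lambda_i\lambda_{i'}e^{\langle\tilde f_i,\tilde f_{i'}\rangle}\right]\\
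&\le1+e^{C\delta\ell}\left(3|\langle h_i,h_{i'}\rangle|+\bigl(\mathrm E\langle\tilde f_i,\tilde f_{i'}\rangle^2\bigr)^{1/2}\right).
\end{aligned}$$
Let $\bar\Lambda=|\mathcal G|^{-1}\sum_{i\in\mathcal G}\tilde\Lambda_i$. Averaging and using (15) and (16), we get
$$\mathrm E(\bar\Lambda-1)^2\le\frac{C\delta\,\ell^{3/2}e^{C\delta\ell}}{\sqrt m}.$$
For small enough $\delta$, the exponential is at most $(em)^{1/4}$, so the right side is at most $C\delta$.

By data processing, the left side of (12) is at most $0.05+0.01+C\sqrt\delta$. The first term accounts for the indices outside $\mathcal G$, and the second for truncation. This contradicts (12) when $\delta$ is small.

Thus (13) fails, so $m\ge\delta d/\beta$ or $m\ge\delta q\ell$. In the second case $m\ge\delta q$, which gives $\log(eq)\le(1+\log(1/\delta))\ell$. It follows that $m\ge cq\log(eq)$. ∎

### 4.7 Proof of Theorem 4

For a set $S$, let $\tilde x_S$ agree with $\tilde x$ on $S$ and vanish elsewhere. Define $\Pi(\tilde x)$ as the minimizer of
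$$\phi(v)=\max_{|S|=s}\left\{\|v-\tilde x_S\|_2^2-\|\tilde x_{S^c}\|_{(s)}^2\right\}.$$
This function is strongly convex, so its minimizer $v$ is unique and depends continuously on $\tilde x$.

The optimality condition says that $v=\mathrm E\tilde x_S$ for some distribution on the sets attaining the maximum. Let $S'$ be an independent copy of $S$. Then
$$\mathrm E\|v-\tilde x_S\|_2^2=\tfrac12\mathrm E\|\tilde x_S-\tilde x_{S'}\|_2^2=\mathrm E\|\tilde x_{S'\setminus S}\|_2^2\le\mathrm E\|\tilde x_{S^c}\|_{(s)}^2,$$
and therefore $\phi(v)\le0$.

Taking $S$ to be the positions of the $s$ largest elements of $x$, we conclude that
$$\|v-x^s\|_2\le\|\tilde x_{S^c}\|_{(s)}+\|(\tilde x-x)_S\|_2\le\|r\|_{(s)}+2\|\tilde x-x\|_{(s)}.\qquad∎$$

### 4.8 Proof of Theorem 5

Fix $\gamma$ with $\alpha+\beta<\gamma<\sqrt{s/(s+2)}$. Draw a uniform set $T\subseteq[d]$ of size $s+1$ and a uniform index $j\in T$. For $\eta>0$, let
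$$x_0=\mathbf 1_T+\eta g_{T^c},\qquad x=x_0-\eta^2e_j.$$
As $\eta\to0$, we have $x^s=\mathbf 1_{T\setminus\{j\}}$ with probability tending to one, and $\|r\|_2\to1$ in probability. An accurate scheme thus satisfies
$$\Pr\left[\|\Delta(Ax)-\mathbf 1_{T\setminus\{j\}}\|_2\le\gamma\right]\ge\frac23-o(1).\tag{17}$$

If $x$ is replaced by $x_0$, this probability is at most $1/2$. To see this, note that $\Delta(Ax_0)$ is independent of $j$ given $T$. Any $t$ of the $s+1$ points $\mathbf 1_{T\setminus\{j\}}$ have mean squared distance $1-1/t$ from their centroid. A ball of radius $\gamma$ can contain them only if $1-1/t<s/(s+2)$, which forces $t\le(s+1)/2$.

It remains to compare $Ax$ and $Ax_0$. Given $A$ and $T\setminus\{j\}$, the index $j$ is uniform among $d-s$ indices. At most $m$ of the corresponding columns lie outside the span of the others. Except with probability $m/(d-s)$, we therefore have $a_j=Av$ for some $v$ supported on $T^c$. In that case,
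$$Ax=A\bigl(\mathbf 1_T+\eta(g_{T^c}-\eta v)\bigr).$$
Conditionally on $(A,\Delta,T,j)$, the total variation distance between $Ax$ and $Ax_0$ then tends to zero. Dominated convergence and (17) give
$$\frac23\le\frac12+\frac m{d-s}.\qquad∎$$

## 5 Conclusion and Future Work

We have answered the lower bound question of Zhang et al. (2015) for non-adaptive, noise-free measurements and success probability $2/3$. For $\alpha+\beta\ge1+\epsilon$, the bounds match up to a factor depending only on $\epsilon$, both for arbitrary matrices and for Gaussian matrices. Passing from a Gaussian tail to a flat one gives the correct dependence on $\beta$, and it also determines the sketching dimension of the $\ell_\infty$-norm.

The window $\sqrt{s/(s+2)}\le\alpha+\beta\le1$ remains open, as does the sharp dependence on $\epsilon$ and on a small failure probability. Our lower bounds apply to any noise-tolerant guarantee that reduces to (1) in the absence of noise, but we have not studied the best coefficient of the noise term. It would also be useful to attain the bounds with a decoder as simple as the homotopy method.
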